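# EXACT POSTERIOR RATES FOR INFINITE-DIMENSIONAL EXPONENTIAL FAMILIES WHEN THE DENSITY MAY VANISH

Claude

*Autonomous unpublished manuscript*

*Abstract.* A periodic log-density is given a Gaussian trigonometric series prior whose smoothness $\alpha$ is random and bounded away from zero. We study the posterior when the sampling density may vanish. Suppose the density is a positive $C^\infty$ function times finitely many power-type zeros, the lowest order being $a$. Then the posterior of $\alpha$ converges to $\frac12\sqrt{1+a}$, and the Hellinger rate is exactly the one associated with this smoothness, even for analytic densities. Over the densities in a sufficiently large Sobolev ball of order $s>0$, the worst-case squared Hellinger risk of the Bayes estimator is of exact order $n^{-1+1/r}$, where $r=\min\{(1+\sqrt{1+4s})/2,\ 1+\sqrt3\}$. Both results assume that the mixing distribution has enough mass at the relevant smoothness. The second rate is never minimax and stops improving at $s=3+\sqrt3$. No other mixing distribution improves the corresponding order of the worst-case cumulative Kullback–Leibler risk.

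*Key words and phrases.* Bayes estimator, hierarchical Gaussian prior, posterior rate, saturation, zeros of a density.

**1. Introduction.** Let $X^n=(X_1,\dots,X_n)$ be a sample from a density $f_0$ on $[0,1]$, whose endpoints we identify. Put $\phi_{2k-1}(x)=\sqrt2\cos 2\pi kx$ and $\phi_{2k}(x)=\sqrt2\sin2\pi kx$. For $w\in L_2$, write $w_j=\int w\phi_j$ and $|w|_s^2=\sum_{j\ge1}j^{2s}w_j^2$. The model is
$$f_\theta=e^{\theta-\psi(\theta)},\qquad \theta=\sum_{j\ge1}\theta_j\phi_j,\qquad \psi(\theta)=\log\int e^\theta .$$
Under the prior $\pi_\alpha$, $\alpha>0$, the $\theta_j$ are independent $N(0,j^{-2\alpha-1})$.

Scricciolo (2003) proposes to adapt to unknown smoothness by mixing these priors, as Belitser and Ghosal (2003) do for normal means. The theorem there has two summability hypotheses, one on the coefficients of $\log f_0$ and one on the moments $E_0\phi_j(X_1)$. Only the second appears in the statement of its Lemma 1. It says that $f_0$ itself lies in a Sobolev space, and it allows $f_0$ to vanish.

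We ask what the mixture does when only this second hypothesis is kept. For example, which smoothness does it attribute to $2\sin^2\pi x$, which has a single nonzero trigonometric moment but an unbounded logarithm? If the mixing distribution has enough mass there, the answer is $\sqrt3/2$.

Rates for priors on exponential families have since been obtained by Scricciolo (2006), van der Vaart and van Zanten (2008), Rivoirard and Rousseau (2012) and, in Sobolev norms, Dolera, Favaro and Giordano (2026). The closest work is Rousseau and Szabó (2017), which locates the hyperparameter and gives upper and lower rates that agree up to slowly diverging factors. In the density results of these papers the log-density is bounded. The effect of zeros on minimax Hellinger rates goes back to Birgé (1986). Norets and Stenborg Petterson (2026) allow zeros under a different prior, built on squared polynomials. We know of no earlier result giving the selected smoothness or the exact rate of the Gaussian mixture at densities with zeros.

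We discard sets of small prior mass as in Castillo (2008) and Rousseau and Szabó (2017), and we use the sieves of van der Vaart and van Zanten (2008). The main new tool is an inequality for the logarithm of an envelope of a positive function (Lemma 7). Its proof uses the inequality of Glaeser (1963) and a summation over intervals between zeros of derivatives, an idea found in Ghisi and Gobbino (2013).

**2. Main results.** Fix $\underline\alpha>0$ and a probability measure $\lambda$ on $[\underline\alpha,\infty)$. Under $\Pi$, we have $\alpha\sim\lambda$ and $\theta\mid\alpha\sim\pi_\alpha$. Call $\lambda$ *thick at* $\alpha_0$ if $\lambda([\alpha_0-t,\alpha_0])\ge ct$ for some $c>0$ and all small $t>0$. This holds at every atom. It holds at every $\alpha_0>\underline\alpha$ if $\lambda$ has a positive continuous density on $[\underline\alpha,\infty)$.

The Bayes estimator is $\hat f_n=E[f_\theta\mid X^n]$. We write $P_0,P_\theta$ for the laws with densities $f_0,f_\theta$, and $|E|$ for Lebesgue measure. We set
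$$d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad d_\theta=d_H(f_\theta,f_0),\qquad \epsilon_n(b)=n^{-b/(2b+1)},\qquad N_n(b)=n^{1/(2b+1)}.$$
Thus $N_n(b)=n\epsilon_n(b)^2=\epsilon_n(b)^{-1/b}$. Positive constants $c,C$ may change from line to line. All lemmas are proved in the Appendix.

First let
$$f_0(x)=e^{v(x)}\prod_{i=1}^l|\sin\pi(x-x_i)|^{a_i},\qquad a=\min_i a_i>0, \tag{1}$$
with $l\ge1$ distinct points $x_i$ and $v$ periodic and $C^\infty$. Every analytic periodic density with a zero has this form. Define
$$\alpha_*=\tfrac12\sqrt{1+a},\qquad b(\alpha)=\min\{\alpha,\ \alpha_*^2/\alpha\}.$$

**Theorem 1.** *Let $f_0$ be as in (1). Suppose that $b(\cdot)$ has a unique maximizer $\alpha_0$ on the support of $\lambda$ and that $\lambda$ is thick at $\alpha_0$. Put $\epsilon_n=\epsilon_n(b(\alpha_0))$. There are $c,C>0$ such that:*

(i) *$E_0\Pi\big(|\alpha-\alpha_0|\le C/\log n,\ c\epsilon_n\le d_\theta\le C\epsilon_n\mid X^n\big)\to1$.*

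(ii) *If $\alpha_0\ge\alpha_*$, then $c\epsilon_n\le d_H(\hat f_n,f_0)\le C\epsilon_n$ with probability tending to one.*

(iii) *If $\alpha_0\le\alpha_*$, then every arc $I$ of positive length has a $c_I>0$ with $E_0\Pi\big(\int_I|f_\theta-f_0|\le c_I\epsilon_n\mid X^n\big)\to0$.*

*In particular, if $\lambda$ is thick at $\alpha_*$, all three conclusions hold with $\alpha_0=\alpha_*$ and*
$$\epsilon_n=n^{-\sqrt{1+a}/(2+2\sqrt{1+a})}.$$

The square root comes from balancing two costs in log prior mass. Approaching $f_0$ within $\epsilon$ away from the zeros costs $\epsilon^{-1/\alpha}$. Reproducing the dip of $\log f_0$ down to width $\delta$, where $\delta^{1+a}=\epsilon^2$, costs $\delta^{-2\alpha}$. The two agree when $4\alpha^2=1+a$. Part (iii) shows that a single zero then slows the posterior on every arc, however distant.

PROOF. Write $b=b(\alpha_0)$, $b'=\alpha_*^2/b$, $N=N_n(b)$ and $\delta=\epsilon_n^{2/(1+a)}$, so that $\delta^{-2b'}=N$. Then $\alpha_0\in\{b,b'\}$, and $\alpha_0$ is the only support point of $\lambda$ in $[b,b']$.

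Take a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)>0$. Let $\omega$ be the periodic function equal to $\frac12\log\{\sin^2\pi x+\delta^2\chi(x/\delta)\}$ on $[-\frac12,\frac12]$, and put $w=v+\sum_i a_i\omega(\cdot-x_i)$. Then $e^w\ge f_0$, with equality outside the $\delta$-neighbourhoods of the zeros. Hence
$$\int(f_0-e^w)^2e^{-w}\le\int(e^w-f_0)\le C\delta^{1+a}=C\epsilon_n^2.$$
For integers $k\ge1$ we have $|\omega^{(k)}(x)|\le C_k(|x|+\delta)^{-k}$, so $|\omega|_k^2\le C\delta^{1-2k}$. Also, $\omega$ is within $C\delta$ in $L_1$ of $\log|\sin\pi x|$, whose coefficients are $O(1/j)$. With $q=\alpha_0+\frac12<k$, this gives
$$|\omega|_q^2\le C\sum_{j\le1/\delta}j^{2q-2}+\delta^{2(k-q)}|\omega|_k^2\le C\delta^{-2\alpha_0}\le CN.$$
Lemma 3(b) therefore applies. It gives constants $R,K,M$ such that the posterior concentrates on
$$\mathcal G_n=\{\alpha\ge b-K/\log n,\ d_\theta\le M\epsilon_n\}, \tag{2}$$
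and such that every set $S$ with $\Pi(S\cap\mathcal G_n)\le e^{-RN}$ has $E_0\Pi(S\mid X^n)\le3e^{-N}$. Call such sets *negligible*.

If $\gamma=b'+K'/\log n$, then $\delta^{-2\gamma}\ge e^{cK'}N$. By Lemma 4(a), the set $\{\alpha\ge\gamma\}$ is negligible for large $K'$. Since the support of $\lambda$ is closed, the assertion about $\alpha$ in (i) follows.

If $\alpha_0\le\alpha_*$, then $\alpha_0=b$. Lemma 2 with $\gamma=b+C/\log n$ shows that $\{\alpha\le\gamma,\ \int_I|f_\theta-f_0|\le c_I\epsilon_n\}$ is negligible for small $c_I$. This proves (iii). It also gives the lower bound in (i) in this case, because $\|f_\theta-f_0\|_1\le2d_\theta$.

If $\alpha_0\ge\alpha_*$, then $\alpha_0=b'$. Apply Lemma 4(b) with $\gamma=b'-C/\log n$, for which $\delta^{-2\gamma}\ge cN$. We obtain a set $Z$ and a number $z$ such that
$$z\ge\max\{8P_0(Z),c\epsilon_n^2\},\qquad E_0\Pi(P_\theta(Z)\le z\mid X^n)\to0. \tag{3}$$
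Any density $f$ with $\int_Zf\ge z/2$ satisfies $d_H(f,f_0)\ge\sqrt{z/2}-\sqrt{z/8}=\sqrt{z/8}$. By (3), this applies to posterior draws and to $\hat f_n$ with probability tending to one. Finally, convexity gives
$$E_0d_H^2(\hat f_n,f_0)\le E_0\int d_\theta^2\,d\Pi(\cdot\mid X^n)\le M^2\epsilon_n^2+6e^{-N}. \tag{4}$$
The same bound before taking expectations, together with Markov's inequality for $\Pi(\mathcal G_n^c\mid X^n)$, gives the upper bound in (ii). □

The variances $j^{-(2p+\beta)}$ used by Scricciolo (2003) correspond to $\alpha=p+(\beta-1)/2$, with $\beta>1$. Suppose that all $p=1,2,\dots$ have positive weight and that $f_0=2\sin^2\pi x$. The moment hypothesis holds for every $p$. Yet by Theorem 1 the posterior selects $p=1$, and the rate is exactly $n^{-3/(8+2\beta)}$.

We now make no assumption on the zeros. Let $\mathcal F_s(L)$ be the set of all probability densities with $|f|_s\le L$, and put
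$$\alpha_s=\tfrac12\min\Big\{\sqrt{s+\tfrac14}-\tfrac12,\ \sqrt3\Big\}.$$
For $s\le3+\sqrt3$, the number $r=2\alpha_s+1$ solves $r(r-1)=s$.

**Theorem 2.** *For every $s>0$ there is an $L_s$ such that the following hold for $L\ge L_s$ and large $n$. Here $\epsilon_n=\epsilon_n(\alpha_s)$, and extrema are over $f_0\in\mathcal F_s(L)$.*

(i) *If $\lambda$ is thick at $\alpha_s$, there are $c,C>0$ with*
$$c\epsilon_n^2\le\sup E_0d_H^2(\hat f_n,f_0)\le C\epsilon_n^2,$$
$$\sup E_0\Pi(d_\theta>C\epsilon_n\mid X^n)\to0,\qquad \inf E_0\Pi(d_\theta\le c\epsilon_n\mid X^n)\to0.$$

(ii) *For every $\lambda$ on $[\underline\alpha,\infty)$,*
$$\sup\sum_{i=0}^{n-1}E_0\mathrm{KL}(f_0,\hat f_i)\ge c\,n\epsilon_n^2,$$
*where $c>0$ depends only on $s$ and $\underline\alpha$. If $\lambda$ is thick at $\alpha_s$, the left side is at most $Cn\epsilon_n^2$.*

*The upper bounds hold for every $L>0$.*

PROOF. Put $b=\alpha_s$ and $N=N_n(b)$. On $\mathcal F_s(L)$ we have $\|f_0\|_2^2\le1+L^2$. If $\lambda$ is thick at $b$, Lemma 6 verifies the hypothesis of Lemma 3(b) uniformly over the class. Thus the posterior concentrates on (2), and (4) holds, both uniformly.

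For the lower bounds in (i), suppose first that $s\ge3+\sqrt3$. Apply Theorem 1 to $2\sin^2\pi x$, for which $|f_0|_s=1/\sqrt2$ and $\alpha_*=\sqrt3/2$. If $s<3+\sqrt3$, take the density of Lemma 5, with the constants $R,K,M$ just obtained for the whole class. Lemma 5(b) gives (3), and the lower bounds follow as before.

For (ii), let
$$\Lambda=\prod_{i\le n}\frac{f_\theta(X_i)}{f_0(X_i)},\qquad \mathcal I_n=\int\Lambda\,d\Pi.$$
By the chain rule, the sum in (ii) equals $\mathrm{KL}(P_0^n,\int P_\theta^n\,d\Pi)=-E_0\log\mathcal I_n$. In the thick case it is at most $\log E_0\mathcal I_n^{-1}\le RN$, by Lemma 3(b).

For arbitrary $\lambda$, take $K,M$ and the test $\varphi$ from Lemma 3(a), with $R=1$ and radius $L_s$. Choose $f_0=2\sin^2\pi x$ if $s\ge3+\sqrt3$, and the density of Lemma 5 otherwise. Lemma 4(a) or Lemma 5(a) gives $\Pi(\mathcal G_n)\le e^{-cN}$. Hence
$$E_0(1-\varphi)\ge\tfrac12,\qquad E_0[(1-\varphi)\mathcal I_n]\le e^{-N}+e^{-cN}.$$
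By the data-processing inequality, the divergence is at least $-\frac12\log(e^{-N}+e^{-cN})-\log2$. □

The squared rate is $n^{-(3-\sqrt5)/2}$ for $s=1$, $n^{-1/2}$ for $s=2$, and $n^{-(3-\sqrt3)/2}$ for all $s\ge3+\sqrt3$. Below that threshold, the lower bound comes from densities with many small gaps. Above it, one double zero is least favourable.

For comparison, the inequality $d_H^2(f,g)\le\|f-g\|_2$ bounds the Hellinger entropy of $\mathcal F_s(L)$ by $C\epsilon^{-2/s}$. An estimator based on tests therefore has squared risk $O(n^{-s/(s+1)})$; see Birgé (1986). Since $2\alpha_s<s$, the Bayes estimator in Theorem 2(i) misses the minimax rate by a power of $n$ at every $s$. Our results do not cover priors with an additional random scale or truncation point.

## APPENDIX

We use the following standard facts, for which see Ghosal and van der Vaart (2017) and Ledoux and Talagrand (1991). Let $\mathbb H_\alpha=\{w:\int w=0,\ |w|_{\alpha+1/2}\le1\}$, and let $\xi_j$ be independent standard normals.

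* *Cameron–Martin bound.* If $\int w=0$, then $\pi_\alpha(\|\theta-w\|_\infty\le\epsilon)\ge e^{-|w|^2_{\alpha+1/2}/2}\,\pi_\alpha(\|\theta\|_\infty\le\epsilon)$.
* *Borell's inequality.* For Borel $A$ and $z\ge0$, $\pi_\alpha(A+z\mathbb H_\alpha)\ge\Phi(\Phi^{-1}(\pi_\alpha(A))+z)$.
* *Anderson's inequality.* If $A$ is closed, convex and symmetric, $\pi_\alpha(A)$ is nondecreasing in $\alpha$.
* *Šidák's inequality.* For centred jointly Gaussian $Y_i$, $P(|Y_i|\le y_i\text{ for all }i)\ge\prod P(|Y_i|\le y_i)$.
* *Concentration.* $P\{(\sum c_j^2\xi_j^2)^{1/2}\ge(\sum c_j^2)^{1/2}+z\}\le\exp(-z^2/(2\max c_j^2))$.
* *Le Cam–Birgé tests.* A convex set of densities at Hellinger distance at least $\epsilon$ from $f_0$ can be tested against $f_0$ with both errors at most $e^{-n\epsilon^2/2}$.

Throughout, $\Gamma$ is a compact subset of $(0,\infty)$, and constants are uniform in $\gamma\in\Gamma$. The quantities $\Lambda$ and $\mathcal I_n$ are those in the proof of Theorem 2.

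**Lemma 1.** (a) *For $\gamma\in\Gamma$ and $0<\epsilon\le1$, $\pi_\gamma(\|\theta\|_\infty\le\epsilon)\ge\exp(-C\epsilon^{-1/\gamma})$.*

(b) *For every $R\ge1$ there is an $M$ with the following property. For large $n$, every $\gamma\in\Gamma$ and every density $f_0$, some test $\varphi$ satisfies*
$$E_0\varphi+E_0\Big[(1-\varphi)\int_{d_\theta>M\epsilon_n(\gamma)}\Lambda\,d\pi_\alpha\Big]\le e^{-RN_n(\gamma)}\qquad\text{for all }\alpha\ge\gamma.$$

PROOF. Estimate (a) is classical, and we include a proof for the sake of uniformity. The block $B_l=\sum_{2^l\le j<2^{l+1}}\theta_j\phi_j$ has pointwise variance at most $2^{1-2l\gamma}$. By Bernstein's inequality, $\|B_l\|_\infty$ is at most twice the maximum of $|B_l|$ over $2^{l+3}$ equispaced points.

Let $\tau_l=2^{-l_0\gamma-|l-l_0|\gamma/2}$. We can choose an integer $l_0\ge0$ with $2\sum\tau_l\le\epsilon$ and $2^{l_0}\le C\epsilon^{-1/\gamma}$. By Šidák's inequality, minus the logarithm of the probability that every $|B_l|\le\tau_l$ on its grid is at most
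$$C\sum_{l\le l_0}2^l(1+l_0-l)+C\sum_{l>l_0}2^l\exp(-2^{(l-l_0)\gamma}/4)\le C2^{l_0}.$$

For (b), write $\epsilon=\epsilon_n(\gamma)$ and $N=N_n(\gamma)$, and let $\mathcal B=\{\|\theta\|_\infty\le\epsilon\}+\sqrt{HN}\,\mathbb H_\gamma$. For large $H$, part (a) and the inequalities of Borell and Anderson give $\pi_\alpha(\mathcal B^c)\le e^{-(R+1)N}$ for all $\alpha\ge\gamma$.

An $\epsilon$-ball in the uniform norm centred in $\sqrt{HN}\,\mathbb H_\gamma$ has $\pi_\gamma$-mass at least $e^{-(H/2+C)N}$. So $\mathcal B$ is covered by $e^{(H/2+C)N}$ uniform balls of radius $3\epsilon$. The corresponding densities lie in as many Hellinger balls of radius $C\epsilon$. For large $M$, each such ball that meets $\{d_\theta>M\epsilon\}$ can be tested with errors at most $e^{-M^2N/8}$. Take the maximum of these tests, and use $E_0[(1-\varphi)\Lambda]\le E_\theta(1-\varphi)$. □

**Lemma 2.** *Let $0<\rho<1$, and suppose $f_0\ge\rho$ on a set $E$ with $|E|\ge2\rho$. For $\gamma\in\Gamma$, $0<\alpha\le\gamma$ and $\epsilon\le\epsilon_0$,*
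$$\pi_\alpha\Big(\int_E|f_\theta-f_0|\le\epsilon\Big)\le\exp(-c\epsilon^{-1/\gamma}),$$
*where $c$ and $\epsilon_0$ depend only on $\rho$ and $\Gamma$.*

PROOF. On this event, Markov's inequality gives $|\theta-\psi(\theta)-\log f_0|\le\eta:=2\epsilon/\rho^2$ on a subset of $E$ of measure at least $\rho$. Let $m$ be odd. For a set of shifts $x$ of measure at least $\rho/2$, this subset contains at least $\rho m/2$ of the points $x+i/m$, $1\le i\le m$.

Fix $x$. The terms $j<m$ alone show that the covariance of $(\theta(x+i/m))_i$ dominates $m^{-2\gamma}(I-m^{-1}\mathbf 1\mathbf 1^T)$. This vector therefore has the law of $m^{-\gamma}(\xi_i-\bar\xi)+Y_i$, with $Y$ independent of $\xi$.

For $k$ specified grid points in $E$, condition on $Y$ and on the $\xi_i$ of the first point. The probability that the values of $\theta-\log f_0$ at the other points all lie within $2\eta$ of the first value is at most $(2\eta m^\gamma)^{k-1}$.

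Take the largest odd $m$ with $2\eta m^\gamma\le e^{-8/\rho}$. For small $\epsilon$ we have $m\ge4/\rho$. A union bound and Fubini's theorem then bound the probability in the lemma by
$$(2/\rho)\,2^m(2\eta m^\gamma)^{\rho m/4}\le(2/\rho)e^{-m}.\qquad\square$$

**Lemma 3.** *Fix $b>0$ and $L'\ge1$, and suppose $\|f_0\|_2\le L'$. Write $\epsilon_n=\epsilon_n(b)$ and $N=N_n(b)$, and define $\mathcal G_n$ by (2).*

(a) *For every $R\ge1$ there are $K,M$, depending only on $R,b,L',\underline\alpha$, such that for large $n$ some test satisfies*
$$E_0\varphi+E_0\Big[(1-\varphi)\int_{\mathcal G_n^c}\Lambda\,d\Pi\Big]\le e^{-RN}.$$

(b) *Suppose that $\lambda$ is thick at some $\alpha_0\ge b$, and that for each large $n$ a continuous function $w$ satisfies*
$$n\int(f_0-e^w)^2e^{-w}+|w|^2_{\alpha_0+1/2}\le C_0N. \tag{5}$$
*Then there are $R,K,M$ such that, for large $n$, $E_0\mathcal I_n^{-1}\le e^{RN}$ and*
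$$\Pi(S\cap\mathcal G_n)\le e^{-RN}\quad\Longrightarrow\quad E_0\Pi(S\mid X^n)\le3e^{-N}.$$
*The constants depend on $f_0$ only through $L'$ and $C_0$.*

PROOF. (a) Put $\gamma_k=b-k/\log n$ and $\Gamma=[\frac12\min(b,\underline\alpha),b]$. Let $M_1$ be given by Lemma 1(b) for $R+1$. For $\alpha\ge\gamma_K$, use the test at level $\gamma_K$. Since $\epsilon_n(\gamma_K)\le e^K\epsilon_n$, we may take $M=e^KM_1$.

For each $k\ge K$ with $\gamma_k>\underline\alpha$, use the test at level $\gamma_{k+1}$ on the slice $\gamma_{k+1}\le\alpha<\gamma_k$. The part of the slice not handled by this test has $d_\theta\le eM_1\epsilon_n(\gamma_k)$. By Cauchy–Schwarz, $|\{f_0\ge\frac12\}|\ge1/(4L'^2)$. Lemma 2 therefore bounds the prior mass of that part by $e^{-cN_n(\gamma_k)}$, with $c$ independent of $k$ and $K$.

Since $N_n(\gamma_k)\ge e^{2K/(2b+1)^2}N$, this mass is at most $e^{-(R+1)N}$ for large $K$. There are $O(\log n)$ tests, and their maximum has the required property.

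(b) By (5) and Cauchy–Schwarz, $|\int e^w-1|\le C\epsilon_n$. Let
$$B=\Big\{\alpha_0-1/\log n\le\alpha\le\alpha_0,\ \ \big\|\theta-w+\textstyle\int w\big\|_\infty\le\epsilon_n\Big\}.$$
On $B$ we have $\|\log f_\theta-w\|_\infty\le C\epsilon_n$. Hence $\int f_0^2/f_\theta\le1+C\epsilon_n^2$, and $E_0\Lambda^{-1}\le e^{CN}$. For these $\alpha$ we also have $\epsilon_n^{-1/\alpha}\le CN$. Thickness, Lemma 1(a) and the Cameron–Martin bound give $\Pi(B)\ge e^{-CN}$.

By Jensen's inequality, $E_0\mathcal I_n^{-1}\le\Pi(B)^{-1}\sup_BE_0\Lambda^{-1}\le e^{(R-2)N}$ for some $R$. Thus $\mathcal I_n\ge e^{-(R-1)N}$ outside an event of probability at most $e^{-N}$. Part (a) now yields
$$E_0\Pi(S\mid X^n)\le e^{-N}+e^{(R-1)N}\{e^{-RN}+\Pi(S\cap\mathcal G_n)\}.\qquad\square$$

**Lemma 4.** *Let $f_0$ be as in (1), fix $M$, and put $\delta=\epsilon^{2/(1+a)}$. The following hold for small $\epsilon$, $\gamma\in\Gamma$ and all $\alpha\ge\gamma$.*

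(a) *$\pi_\alpha(d_\theta\le M\epsilon)\le\exp(-c\delta^{-2\gamma})$.*

(b) *For every $R'$ there is an $\eta>0$ such that an arc $Z$ of length $\eta\delta$, starting at a zero of order $a$, satisfies*
$$\pi_\alpha\big(d_\theta\le M\epsilon,\ P_\theta(Z)\le8P_0(Z)\big)\le\exp(-R'\delta^{-2\gamma}).$$
*For this arc, $P_0(Z)$ is of exact order $\epsilon^2$.*

PROOF. Measure positions from the zero in question. Fix an integer $k>\max\Gamma$, and let $\Delta_u^k$ be the $k$th forward difference with step $u$. Put $t=H\delta$, with $H\ge1$ to be chosen. For $t\le u\le2t$,
$$\operatorname{Var}\Delta_u^k\theta(x)\le C\sum_j\min(1,ju)^{2k}j^{-2\gamma-1}\le Ct^{2\gamma}.$$
By Fubini's theorem and Markov's inequality, for any interval $Q$ and any $z>0$,
$$\pi_\alpha\big(|\Delta_u^k\theta(x)|\ge z\text{ on at least }\tfrac38\text{ of }Q\times[t,2t]\big)\le6\exp(-cz^2t^{-2\gamma}). \tag{6}$$

Near the zero, $(\log f_0)^{(k)}(y)=\pm a(k-1)!\,y^{-k}+O(1)$. By the mean value theorem for differences,
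$$|\Delta_u^k\log f_0(x)|\ge z_0:=\tfrac a2(2k+1)^{-k}\qquad\text{on }[t/2,t]\times[t,2t].$$
Call a point $y\in[t/2,(2k+1)t]$ *bad* if $|\log(f_\theta/f_0)(y)|>2^{-k-1}z_0$. On this interval $f_0\ge ct^a$. If $d_\theta\le M\epsilon$, the bad set therefore has measure at most $CM^2H^{-1-a}t$. Fix $H$ so that this is at most $t/(4k)$. Then, for each $x\in[0,t]$, at least three quarters of the steps $u\in[t,2t]$ make none of $x+u,\dots,x+ku$ bad.

(a) At least half of the points $x\in[t/2,t]$ are not bad. So $|\Delta_u^k\theta(x)|\ge z_0/2$ on at least $\frac38$ of $[t/2,t]\times[t,2t]$, and (6) applies.

(b) Let $Z=[0,\eta\delta]$ with $\eta<1$. If $P_\theta(Z)\le8P_0(Z)$, then $f_\theta\le C(\eta\delta)^a$ on at least half of $Z$. At points of $[t,(2k+1)t]$ that are not bad, $|\log f_\theta-a\log\delta|\le C$. Hence $|\Delta_u^k\theta(x)|\ge a\log(1/\eta)-C$ on at least $\frac38$ of $Z\times[t,2t]$, with $C$ independent of $\eta$. Apply (6) with $\eta$ small. □

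**Lemma 5.** *Let $0<s<3+\sqrt3$, $b=\alpha_s$, $\epsilon_n=\epsilon_n(b)$ and $N=N_n(b)$. There is an $L_s$ with the following property. Given $K,M$, for large $n$ there are $f_0\in\mathcal F_s(L_s)$ and a set $Z$ with $P_0(Z)=0$ such that, for all $\alpha\ge b-K/\log n$:*

(a) *$\pi_\alpha(d_\theta\le M\epsilon_n)\le e^{-cN}$.*

(b) *For every $R$ there is a $c'>0$ with $\pi_\alpha(d_\theta\le M\epsilon_n,\ P_\theta(Z)\le c'\epsilon_n^2)\le e^{-RN}$.*

PROOF. Let $m$ be the largest even integer with $m^{-s}\ge500M^2\epsilon_n^2$. With $r=2b+1$ we have $s=r(r-1)$, so $m^r\asymp N$.

Take a smooth periodic $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac25,\frac35]$ and to $0$ outside $[\frac14,\frac34]$, modulo $1$. Let $\zeta$ be a smooth density supported in $[\frac12,1]$. Put
$$\chi_m(x)=m^{-s}\chi(mx)\mathbf 1_{[0,1/2]}(x),\qquad f_0=\chi_m+\Big(1-\int\chi_m\Big)\zeta.$$
Interpolation between integer orders bounds $|f_0|_s$ by a constant $L_s$ independent of $m$.

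Let $G=\{x\le\frac12:\ mx\in[\frac25,\frac35]\bmod1\}$, $t=2/(5m)$ and $Z=(G-t)\cup(G+t)$. Then $|G|=\frac1{10}$, $f_0=m^{-s}$ on $G$, and $f_0=0$ on $Z$.

Suppose that $d_\theta\le M\epsilon_n$ and $P_\theta(Z)\le\eta m^{-s}$, where $\eta\le1/500$. Then $f_\theta\ge m^{-s}/4$ on $G$, and $f_\theta\le40\eta m^{-s}$ on $Z$, each outside a set of measure at most $\frac1{40}$. Therefore
$$Y(x):=2\theta(x)-\theta(x-t)-\theta(x+t)\ge2\log\frac1{160\eta}$$
on a set of measure at least $\frac1{20}$.

Put $\gamma=b-K/\log n$. Under $\pi_\alpha$ we have $\|Y\|_2^2=\sum c_j^2\xi_j^2$, with $c_j^2\le C\min(1,jt)^4j^{-2\gamma-1}$. Since $2\gamma+1<4$, it follows that $\sum c_j^2\to0$ and $\max c_j^2\le Ct^{2\gamma+1}\le C/N$. By concentration, the event has probability at most $\exp\{-cN\log^2(160\eta)\}$, with $c$ independent of $\eta$.

A small $\eta$ gives (b). The choice $\eta=1/500$ gives (a), because $P_\theta(Z)\le d_\theta^2$. □

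**Lemma 6.** *For $s,L>0$, condition (5) holds with $b=\alpha_0=\alpha_s$, uniformly over $f_0\in\mathcal F_s(L)$.*

PROOF. The classes are nested, so we may assume $s\le3+\sqrt3$. Put $r=2\alpha_s+1$ and $h=\epsilon_n^{2/s}$. Then $h^{-r}=N$ and $h^{-r-s}=n$.

*Case $s\le2$.* Here $q=r/2\le1$. For $0<t\le2$, let $g_t$ be $t^s$ plus the convolution of the periodic function $f_0$ with $e^{-|x|/t}/(2t)$. The Fourier multiplier of this kernel is $(1+4\pi^2k^2t^2)^{-1}$. Consequently,
$$\|g_t-f_0\|_2\le Ct^s,\qquad g_t\ge t^s,\qquad |g_t'|\le g_t/t.$$
Thus $w_t=\log g_t$ satisfies $|w_t|_1\le1/t$ and, for $t\le1$, $\|w_t-w_{2t}\|_2\le C$. Interpolation gives $|w_t-w_{2t}|_q\le Ct^{-q}$. Summing over $t=h,2h,4h,\dots$ until $t$ reaches $[1,2)$ yields $|w_h|_q^2\le Ch^{-r}$. Also $\int(f_0-g_h)^2/g_h\le Ch^s$. So $w_h$ satisfies (5).

*Case $s>2$.* Here $2<r\le1+\sqrt3$, and $\sigma:=3r/(r-1)\ge s$. We begin with a classical one-sided approximation. Let $m=\lceil1/h\rceil$, and let $S$ be the Fourier projection of $f_0$ on the frequencies below $m$. Let $\mu_i$ be the maximum of $|f_0-S|$ over $|x-i/m|\le1/(2m)$. Then
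$$\frac1m\sum_{i=1}^m\mu_i^2\le2\|f_0-S\|_2^2+2m^{-2}\|(f_0-S)'\|_2^2\le Cm^{-2s}.$$
The kernel $F(x)=\{\sin\pi mx/(m\sin\pi x)\}^2$ has degree $m-1$ and integral $1/m$. It exceeds $\frac13$ for $|x|\le1/(2m)$, and its $m$ translates by $i/m$ sum to one. By Jensen's inequality, $V=m^{-s}+3\sum\mu_iF(\cdot-i/m)$ satisfies $\|V\|_2\le Cm^{-s}$. The trigonometric polynomial $T=S+V$ therefore satisfies
$$T>f_0,\qquad\int(T-f_0)\le Cm^{-s},\qquad|T|_\sigma\le Cm^{\sigma-s}.$$
Let $g\ge T$ be given by Lemma 7. Since $(r+\sigma)\kappa=r$, with $\kappa$ as in that lemma, we have $(n|T|_\sigma)^\kappa\le Cm^r\le CN$. Finally, $(f_0-g)^2/g\le g-f_0$, so $w=\log g$ satisfies (5). □

**Lemma 7.** *Let $2<r<3$, $\kappa=(r-1)/(r+2)$ and $\sigma=2+1/\kappa=3r/(r-1)$. For every strictly positive trigonometric polynomial $T$ and every $n>0$, there is a continuous $g\ge T$ such that*
$$n\int(g-T)+|\log g|_{r/2}^2\le C_r\,(n|T|_\sigma)^\kappa.$$

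PROOF. We may assume that $T$ is not constant.

*Step 1: a sum over nodal arcs.* Let $U\not\equiv0$ be a trigonometric polynomial with mean zero. Its *nodal arcs* are the closed arcs between consecutive zeros. We claim that, for $t>1$,
$$\Sigma_t(U):=\sum_J\max_J|U|^{1/t}\le C_t|U|_t^{1/t}, \tag{7}$$
the sum being over the nodal arcs.

Suppose first that $t\le2$. Put $e_J=\iint_{J\times J}|U'(x)-U'(y)|^2|x-y|^{1-2t}\,dx\,dy$ if $t<2$, and $e_J=\int_J(U'')^2$ if $t=2$. Then $\sum e_J\le C|U|_t^2$. Since $\int_JU'=0$, Poincaré's inequality gives
$$\max_J|U|\le|J|^{1/2}\|U'\|_{L_2(J)}\le|J|^{t-1/2}e_J^{1/2}.$$
Hölder's inequality and $\sum|J|=1$ give (7).

For $t>2$, use $\max_J|U|\le|J|\max_J|U'|$. A nodal arc of $U'$ overlaps at most two nodal arcs of $U$, because $U$ is strictly monotone on it. Hölder's inequality then gives $\Sigma_t(U)^t\le\{2\Sigma_{t-1}(U')\}^{t-1}$, and (7) follows by induction.

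From now on, $I$ ranges over the nodal arcs of $T'$ and $J$ over those of $T''$. Write $A_I=\max_I|T''|$ and $A_J=\max_J|T''|$. The same overlap property, and (7) with $U=T''$ and $t=1/\kappa$, give
$$\sum_IA_I^\kappa\le2\sum_JA_J^\kappa\le C|T|_\sigma^\kappa. \tag{8}$$

*Step 2: the envelope.* Define
$$D=(nT)^{-1/r},\qquad\delta(x)=\min_y\{D(y)+\operatorname{dist}(x,y)\},\qquad g=\frac1{n\delta^r},\qquad w=\log g.$$
Then $\delta$ is the largest $1$-Lipschitz minorant of $D$. Hence $g\ge T$ and $|w'|\le r(ng)^{1/r}$.

A minimizer $y\ne x$ satisfies $|D'(y)|=1$, and by analyticity there are finitely many such points. So the circle splits into finitely many arcs, on each of which either $g=T$ or $\delta$ is affine with slope $\pm1$. On arcs of the second kind, $w''>0$ and $ng=|w'/r|^r$. Therefore
$$n\int(g-T)\le\int|w'|^r. \tag{9}$$
The representation $\delta(x)=\min_t\{D(x-t)+|t|\}$ shows that $\delta$ is semiconcave. Thus all jumps of $w'$ are upward.

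*Step 3: the first derivative.* Fix $I$, and put $\ell=(nA_I)^{-1/(r+2)}$. Integrating $(T'^2)'=2T'T''$ from the endpoint at which $T$ is smallest gives Glaeser's inequality $T'^2\le2A_IT$ on $I$. It follows that $|D'|\le(D/\ell)^{1+r/2}$ on $I$.

Let $E_I$ be the set of points $x$ having a minimizer $y\in I$. At points of $E_I$ where $\delta$ is differentiable, $\delta'(x)=D'(y)$ and $\delta(x)\ge D(y)$. Hence, almost everywhere on $E_I$,
$$|\delta'|\le\min\{1,(\delta/\ell)^{1+r/2}\}.$$
On $E_I$, the function $\delta$ coincides with $\min_{y\in I}\{D(y)+\operatorname{dist}(\cdot,y)\}$. The latter has connected sublevel sets, since $D$ is monotone on $I$. It therefore takes almost every value at most twice. Changing variables,
$$\int_{E_I}|w'|^r\le2r^r\int_0^\infty\min\{1,(t/\ell)^{1+r/2}\}^{r-1}t^{-r}\,dt=C\ell^{1-r}=C(nA_I)^\kappa.$$
The sets $E_I$ cover the circle, so (8) gives
$$\int|w'|^r\le C(n|T|_\sigma)^\kappa. \tag{10}$$

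*Step 4: the concave part.* We next show that
$$\int|w'|^{r-2}(w'')_-\le C(n|T|_\sigma)^\kappa. \tag{11}$$
Only arcs on which $g=T$ contribute, and there $w''=T''/T-w'^2$. The points with $|T''|/T\le w'^2$ contribute at most $2\int|w'|^r$.

At the remaining points of an arc $J$, put $y=|T'|$. There $T\ge y^2/A_J$. The bound $|w'|\le r(nT)^{1/r}$ also gives $T^{r+1}\ge y^r/(r^rn)$. The integrand is consequently at most
$$2|T''|\,y^{r-2}T^{1-r}\le C|T''|\min\big\{A_J^{r-1}y^{-r},\ n^{(r-1)/(r+1)}y^{-2/(r+1)}\big\}.$$
Since $T'$ is monotone on $J$, the integral over these points is at most $C$ times the integral of the minimum over $0<y<\infty$. That integral converges at both ends. The substitution $y=(A_J^{r+1}/n)^{1/(r+2)}z$ shows that it equals $C(nA_J)^\kappa$. Now (8) and (10) give (11).

*Step 5: the Sobolev norm.* Put $u=w'$, and let $u_t$ be $u$ truncated to $[-1/t,1/t]$. The function $u_t|u_t|$ is periodic and has no downward jumps. Its total variation is therefore twice its negative variation, and equals $4\int_{|u|<1/t}|u|(u')_-$.

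Use $(y-z)^2\le2\big|y|y|-z|z|\big|$, together with the fact that translation by $t$ changes a function by at most $t$ times its total variation in $L_1$. This gives
$$\|u(\cdot+t)-u\|_2^2\le Ct\int_{|u|<1/t}|u|(u')_-+C\int_{|u|>1/t}u^2.$$
By Parseval's identity, $|w|_{r/2}^2\le C\int_0^\infty t^{1-r}\|u(\cdot+t)-u\|_2^2\,dt$. Since $2<r<3$, integrating first in $t$ yields
$$|w|_{r/2}^2\le C\int|u|^{r-2}(u')_-+C\int|u|^r.$$
Together with (9), (10) and (11), this proves the lemma. □

## REFERENCES

BELITSER, E. and GHOSAL, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Ann. Statist.* **31** 536–559.

BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* **2** 1281–1299.

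DOLERA, E., FAVARO, S. and GIORDANO, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

GHISI, M. and GOBBINO, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **12** 1001–1021.

GHOSAL, S. and VAN DER VAART, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge Univ. Press.

GLAESER, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* **13** 203–210.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

NORETS, A. and STENBORG PETTERSON, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

RIVOIRARD, V. and ROUSSEAU, J. (2012). Posterior concentration rates for infinite dimensional exponential families. *Bayesian Anal.* **7** 311–334.

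ROUSSEAU, J. and SZABÓ, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45** 833–865.

SCRICCIOLO, C. (2003). Adaptive posterior rate of convergence for infinite-dimensional exponential families. Working paper 2003.25, Dipartimento di Scienze Statistiche, Università di Padova.

SCRICCIOLO, C. (2006). Convergence rates for Bayesian density estimation of infinite-dimensional exponential families. *Ann. Statist.* **34** 2897–2920.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.
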